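# Priced Learning and Set-Drivenness: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priced learner pays for each update of its memory and may spend only a finite amount on any text for a language it learns. Jain, Ma and Stephan proved that a class can be learnt in this way, for some price function, iff it has a set-driven learner. This note gives a short, self-contained proof which rests on a single construction and uses no price except that of the pause symbol. It also shortens the separation argument in their comparison of price functions.

## 1 Introduction

In Gold's model [4], a learner reads an enumeration of an unknown r.e. language and has to settle on a grammar for it. The model places no limit on what the learner retains, and several restrictions have been studied. An iterative learner [11] remembers nothing but its latest hypothesis. A set-driven learner [8] knows which numbers it has read, but not when or how often.

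Jain, Ma and Stephan [5] proposed to charge for memory. Given a recursive function $f$, an update on datum $x$ costs $1/(f(x)+1)$, and the total has to stay finite. Their main characterisation [5, Theorem 15] says that priced learning, with a free choice of $f$, is exactly as powerful as set-driven learning.

The difficulty is to make a priced learner set-driven. The proof in [5] has three parts:

- The locking sequence lemma is extended to sequences after which the learner spends at most one further unit.
- The corresponding stabilising property is shown to be decidable on finite sets. This uses a tree of memory changes and a depth bound computed from the prices.
- The new learner searches for the least sequence with this property.

The proof of Theorem 4 below replaces these by one greedy rule for listing a set. The new learner lists its data by this rule and runs the old learner on the list. It accepts the answer if one more pause causes no update, and otherwise conjectures the data set itself. For a finite language this is correct however the data were listed, so no decision procedure is needed. For an infinite language it suffices to apply the same rule to the language itself, so no separate locking lemma is needed. The construction does not refer to $f$ at all.

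The ingredients have earlier sources. The test with one pause comes from Kinber and Stephan's simulation of iterative learners by set-driven ones [6]; see the presentation in [1, Theorem 4]. That argument lists the data in increasing order and relies on the memory eventually becoming constant, which a priced learner's memory need not do. The listing used here adapts the construction behind the locking sequence lemma and the order independence theorem of Blum and Blum [2]. Bounding such a search by the amount of data seen is classical [3, 9] and is also done in [5]. A similar comparison between a run on a sample and a run on the whole language is used for language generation in [7]. What is added here is that the listing should provoke just two kinds of events, mind changes and updates on pauses. With this choice the one-pause test is enough.

The other characterisation in [5], given by Theorems 9 and 11 there, says when one price function permits all the learning that another does. It is proved as Theorem 6. The simulation half follows [5]. The separation half uses one explicitly defined recursive set and one ignored datum.

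## 2 Notations and Preliminaries

Recursion theoretic notation follows Rogers [10]. We write $\mathbb{N}=\{0,1,2,\ldots\}$, and $W_e$ is the r.e. set with index $e$ in a fixed acceptable numbering. For a finite set $D$, $\mathrm{ind}(D)$ is an index for $D$ computed from $D$. If $A$ is infinite, then $\mathrm{card}(A)=\infty$.

A *datum* is a natural number or the pause symbol $\#$. A *sequence* is a finite list of data, and a *text* is an infinite one. The *content* of either is the set of numbers occurring in it. A *text for* $L$ has content $L$, and a sequence is *over* $L$ if its content is a subset of $L$. The empty sequence is $\Lambda$, and $\diamond$ denotes concatenation. Fix a recursive enumeration $\rho_0,\rho_1,\ldots$ of all nonempty sequences.

## 3 Models of Learning

The models are those of [5].

**Definition 1 (Based on Gold [4]).**

(a) A *learner* $\mathbf{M}$ consists of an initial memory, an initial hypothesis and a partial recursive map which takes a memory and a datum to a new memory and a new hypothesis. Its *state* $\mathbf{M}(\sigma)$ is the pair of memory and hypothesis reached after reading $\sigma$. It *updates* at $\sigma\diamond x$ if $\mathbf{M}(\sigma\diamond x)\neq\mathbf{M}(\sigma)$.

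(b) $\mathbf{M}$ **Ex**-*learns* a class $\mathcal{L}$ if, on every text for every $L\in\mathcal{L}$, all its states are defined and its hypotheses converge to an index for $L$.

In (b), $\mathbf{M}$ is defined on every sequence over a language $L\in\mathcal{L}$, since each such sequence begins a text for $L$. Also, a datum which causes no update leaves no trace:

$$\mathbf{M}(\sigma\diamond x)=\mathbf{M}(\sigma)\quad\Longrightarrow\quad \mathbf{M}(\sigma\diamond x\diamond\tau)=\mathbf{M}(\sigma\diamond\tau)\ \text{ for all }\tau. \tag{1}$$

**Definition 2 (Osherson, Stob and Weinstein [8]).** A learner is *set-driven* if its hypothesis on $\sigma$ depends only on $\mathrm{content}(\sigma)$. **SD** is the collection of classes **Ex**-learnt by set-driven learners.

**Definition 3 (Jain, Ma and Stephan [5]).** A *price function* is a recursive map $f:\mathbb{N}\cup\{\#\}\to\mathbb{N}$.

(a) The *$f$-cost* of $\mathbf{M}$ on a text $T$ is the sum of $\frac{1}{f(x)+1}$ over all initial segments $\sigma\diamond x$ of $T$ at which $\mathbf{M}$ updates.

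(b) $\mathbf{M}$ $\mathbf{Priced}_f\mathbf{Ex}$-*learns* $\mathcal{L}$ if it **Ex**-learns $\mathcal{L}$ with finite $f$-cost on every text for every member of $\mathcal{L}$. The collection of classes so learnable is $\mathbf{Priced}_f\mathbf{Ex}$.

(c) For $S\subseteq\mathbb{N}$, let $\mathit{price}_f(S)=\sum_{x\in S}\frac{1}{f(x)+1}$.

Let $F$ be a partial recursive map from finite sets to hypotheses, with $F(\emptyset)$ defined. The *storing learner* $\mathbf{N}_F$ keeps the set $D$ of numbers read as its memory and conjectures $F(D)$. Before doing so it waits for $F$ to converge on all subsets of $D$, so that even its being defined depends only on $D$. This learner is set-driven. If $F$ is defined on all finite subsets of $L$, then on a text for $L$ it updates exactly once for each element of $L$. Its $f$-cost is then $\mathit{price}_f(L)$.

## 4 Priced Learners and Set-Driven Learners

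This section proves the main characterisation.

**Theorem 4 (Jain, Ma and Stephan [5, Theorem 15]).** $\bigcup_f\mathbf{Priced}_f\mathbf{Ex}=\mathbf{SD}$, *where $f$ ranges over all price functions.*

**Proof.** The empty class belongs to both sides, so let $\mathcal{L}$ be nonempty.

Suppose $\mathcal{L}$ has a set-driven learner, and let $F(D)$ be its hypothesis on the increasing list of $D$. Then $\mathbf{N}_F$ also **Ex**-learns $\mathcal{L}$, with $f$-cost at most $\mathit{price}_f(\mathbb{N})$. This is finite for $f(x)=2^x$, $f(\#)=0$.

Conversely, suppose $\mathbf{M}$ $\mathbf{Priced}_f\mathbf{Ex}$-learns $\mathcal{L}$, and write $h(\sigma)$ for its hypothesis on $\sigma$. Call a sequence $\sigma\diamond x$ *critical* if

$$h(\sigma\diamond x)\neq h(\sigma),\qquad\text{or}\qquad x=\#\ \text{ and }\ \mathbf{M}(\sigma\diamond x)\neq\mathbf{M}(\sigma).$$

A text for a member of $\mathcal{L}$ has only finitely many critical initial segments. Indeed, the hypotheses converge, and all updates on pauses cost the same positive amount.

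*Construction.* Let $A=\{a_0<a_1<\cdots\}$ be a finite or infinite set. Put $\sigma^A_0=\Lambda$. For each $k<\mathrm{card}(A)$, step $k$ looks for the least $i<\mathrm{card}(A)$ such that $\rho_i$ is over $A$ and $\sigma^A_k\diamond\rho_i$ is critical. It sets

$$\sigma^A_{k+1}=\begin{cases}\sigma^A_k\diamond\rho_i\diamond a_k, & \text{if such an } i \text{ exists};\\ \sigma^A_k\diamond a_k, & \text{otherwise.}\end{cases}$$

For a finite set $D$, the last sequence $\sigma^D=\sigma^D_{\mathrm{card}(D)}$ has content $D$. Define

$$F(D)=\begin{cases}h(\sigma^D), & \text{if } \mathbf{M}(\sigma^D\diamond\#)=\mathbf{M}(\sigma^D);\\ \mathrm{ind}(D), & \text{otherwise.}\end{cases}$$

Computing $F(D)$ takes finitely many runs of $\mathbf{M}$, all on sequences over $D$. So $F$ is partial recursive, and it is defined on all finite subsets of every $L\in\mathcal{L}$. We show that $\mathbf{N}_F$ learns each such $L$.

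*Case 1: $L$ is finite.* On every text for $L$, $\mathbf{N}_F$ converges to $F(L)$. If the first clause defines $F(L)$, then by (1) $\mathbf{M}$ converges to $F(L)$ on the text $\sigma^L\diamond\#\diamond\#\diamond\cdots$ for $L$. Otherwise $F(L)=\mathrm{ind}(L)$. Either way $F(L)$ is an index for $L$.

*Case 2: $L$ is infinite.* Then $T=\bigcup_k\sigma^L_k$ is a text for $L$. Choose $k$ such that no initial segment of $T$ longer than $\sigma=\sigma^L_k$ is critical. Then $h(\sigma)$ is the final hypothesis of $\mathbf{M}$ on $T$, hence an index for $L$. Moreover, step $k$ for $L$ found no $i$, although its search was unbounded. Thus

$$\text{no proper extension of }\sigma\text{ over }L\text{ is critical.} \tag{2}$$

Let $D$ be any finite set such that $\mathrm{content}(\sigma)\subseteq D\subseteq L$ and $\mathrm{card}(D)$ exceeds every $i$ chosen in the first $k$ steps for $L$. On any text for $L$, the set of numbers read satisfies these conditions from some point on.

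By induction, the first $k$ steps for $D$ are the same as those for $L$. Indeed, the two sets have the same $k$ least elements, every $i$ eligible for $D$ is eligible for $L$, and the $i$ chosen for $L$, if there is one, is eligible for $D$. Hence $\sigma^D$ extends $\sigma$. By (2), $h(\sigma^D)=h(\sigma)$ and $\mathbf{M}(\sigma^D\diamond\#)=\mathbf{M}(\sigma^D)$. So $F(D)=h(\sigma)$, and $\mathbf{N}_F$ converges to this index for $L$. □

The proof gives slightly more than the statement. A class is in **SD** as soon as it has an **Ex**-learner which, on each text for a member of the class, updates on only finitely many pauses. Updates on numbers could therefore be free, or carry nonrecursive prices.

## 5 Comparing Price Functions

This section turns to the second characterisation of [5]. The following lemma replaces the search for disjoint finite blocks in the proof of [5, Theorem 11]. Its telescoping sum is the one familiar from the Abel–Dini theorem on series.

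**Lemma 5.** *Let $f,g$ be price functions, and suppose some set $S$ has $\mathit{price}_f(S)<\infty$ and $\mathit{price}_g(S)=\infty$. Then some recursive set $R\subseteq\mathbb{N}-\{0\}$ has $\mathit{price}_f(R)\le 1$ and $\mathit{price}_g(R)=\infty$.*

**Proof.** Write $u(x)=\frac{1}{f(x)+1}$ and $v(x)=\frac{1}{g(x)+1}$. For $x=1,2,\ldots$ in turn, let $V_x=1+\mathit{price}_g(\{y\in R:y<x\})$, and put $x$ into $R$ iff

$$u(x)\le\frac{1}{V_x}-\frac{1}{V_x+v(x)}.$$

All these numbers are rational, so $R$ is recursive. For $x\in R$ the right side equals $1/V_x-1/V_{x+1}$, so $\mathit{price}_f(R)\le 1$.

Suppose $V=1+\mathit{price}_g(R)$ were finite. Every $x\notin R\cup\{0\}$ satisfies

$$u(x)>\frac{v(x)}{V_x(V_x+v(x))}\ge\frac{v(x)}{V(V+1)}.$$

Hence $\mathit{price}_g(S)\le V+V(V+1)\,\mathit{price}_f(S)<\infty$, a contradiction. □

**Theorem 6 (Jain, Ma and Stephan [5, Theorems 9 and 11]).** *For price functions $f$ and $g$,* $\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{Ex}$ *iff every set $S$ with $\mathit{price}_f(S)<\infty$ has $\mathit{price}_g(S)<\infty$.*

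**Proof.** Suppose the condition fails. Take $R$ from Lemma 5, and let $\mathcal{L}$ consist of $R$ and all finite sets containing $0$. (For $R=\mathbb{N}-\{0\}$ this is a standard example, also used in [5, Theorem 23].) Let $F(D)$ be $\mathrm{ind}(D)$ if $0\in D$, and a fixed index for $R$ otherwise. Then $\mathbf{N}_F$ $\mathbf{Priced}_f\mathbf{Ex}$-learns $\mathcal{L}$.

Assume that $\mathbf{M}$ $\mathbf{Priced}_g\mathbf{Ex}$-learns $\mathcal{L}$. As $\mathit{price}_g(R)=\infty$, the increasing list of $R$ has an initial segment $\sigma\diamond x$ at which $\mathbf{M}$ does not update. By (1), $\mathbf{M}$ has the same limit on the texts

$$\sigma\diamond x\diamond 0\diamond\#\diamond\#\diamond\cdots\qquad\text{and}\qquad\sigma\diamond 0\diamond\#\diamond\#\diamond\cdots.$$

These are texts for different members of $\mathcal{L}$, a contradiction.

Now suppose the condition holds and $\mathbf{M}$ $\mathbf{Priced}_f\mathbf{Ex}$-learns a class $\mathcal{L}$. We use the simulation from [5]. The learner $\mathbf{M}'$ stores the state of $\mathbf{M}$ together with the set $U$ of numbers on which $\mathbf{M}$ has updated so far. It passes each datum to $\mathbf{M}$, replacing members of $U$ by $\#$, and copies the hypothesis of $\mathbf{M}$.

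The first occurrence of a number is never replaced. So, on a text for $L\in\mathcal{L}$, $\mathbf{M}$ receives another text for $L$, and both learners converge to an index for $L$. They also update at the same steps. At only finitely many of these does $\mathbf{M}$ receive $\#$, because its $f$-cost is finite. The other updates occur on distinct numbers, passed on unchanged, and these form a set $S$ with $\mathit{price}_f(S)<\infty$. The $g$-cost of $\mathbf{M}'$ is thus $\mathit{price}_g(S)$ plus finitely many terms, which is finite. □

The proof of Theorem 4 shows that $\mathbf{Priced}_f\mathbf{Ex}=\mathbf{SD}$ whenever $\mathit{price}_f(\mathbb{N})$ is finite. Theorem 6 with $S=\mathbb{N}$ gives the converse, as observed in [5].

## 6 Conclusions

Priced learners can be made set-driven for one reason: they cannot afford infinitely many updates on pauses. Listing the data so as to provoke these updates and mind changes handles the infinite languages, and one further pause handles the finite ones. The actual prices of numbers matter only when two price functions are compared, and a single recursive set then witnesses any failure of inclusion. The results of [5] on classes of price functions and on uniformity are not treated here.
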